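# Shared Generators: A Near-Tight Limit on Structured Zonotopes for Verifying Long-Context GPT Models

Claude

*Autonomous unpublished manuscript*

## Abstract

ZonoGPT verifies transformers with structured zonotopes, which keep most generators local to one token and share at most $m$ between tokens. We ask how far better transforms and verification-aware training can take this domain. We construct a binary task on $S$ tokens that a two-block GPT of constant width solves robustly at $\ell_\infty$ radius $1/8$.

Consider any GPT with $L$ blocks and width $d$. Suppose a verifier encloses its state in a structured zonotope after every residual component, works at precision $p$, and creates at most $k$ shared generators per component. We prove that 51% certified accuracy on our task at radius $r\le1/8$ requires
$$(m+1)(k+1)\,Ldp^2\log S=\Omega(Sr),$$
whatever the training method, the transforms and the number of local generators. Conversely, $O(Sr)$ shared generators with $k=0$ certify the two-block model on 99% of inputs. The trade-off is therefore tight up to polylogarithmic factors when $L,d,p,k$ are polylogarithmic in $S$. In that regime, the best radius certifiable without shared generators is $1/S$, up to such factors.

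## 1 Introduction

Zonotopes (Singh et al., 2018; Bonaert et al., 2021) track linear relations between neurons, but a dense zonotope over $S$ tokens of width $d$ already stores $S^2d^2$ coefficients at the input. ZonoGPT (Duong et al., 2026) reaches GPT-2 Medium by confining most generators to single tokens. It recovers precision with a fused attention transform, and its text models are trained for verifiability. Its experiments use radii from $10^{-5}$ to $10^{-3}$.

There are three evident ways to increase these radii within the same domain: tighten the transforms, keep more local generators, or train a more suitable network. An example of one badly analyzed network cannot exclude the third. Indeed, layerwise convex relaxations fail on some networks, yet become exact after the same function is encoded differently (Mao et al., 2026). To limit all three improvements, a lower bound must hold for every network that solves a task.

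In this paper, we prove such a bound and show that it is nearly attained. The controlling resource is the number $m$ of shared generators. A second parameter $k$ counts the shared generators that one transform creates, excluding those it inherits or obtains by relabeling local ones. The transforms stated by Duong et al. have $k=0$, and every sound transform is covered by $k=m$.

**Contributions.** For a synthetic task on $S$ tokens, and for certificates with $p$-bit magnitudes and outward rounding (Definition 2), we prove:

(i) Certificates yield a short communication protocol for finding a token where two oppositely labeled inputs differ by more than $r$. This holds even for optimal fused transforms (§4.2, §4.3).

(ii) That search problem needs $\Omega(Sr)-O(\log S)$ bits (§4.4). Hence certified accuracy above one half by a constant requires $(m+1)(k+1)Ldp^2\log S=\Omega(Sr)$ (§4.5).

(iii) One two-block GPT of constant width is robust at radius $1/8$. At every $r\le1/8$, it is certified on most inputs with $m=O(Sr)$ and $k=0$ (§5).

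The results are asymptotic and concern contexts much longer than the model is wide or deep. They give no numerical restriction on the short sequences in ZonoGPT's experiments. For unrestricted transforms ($k=m$), the lower bound on $m$ is only about $\sqrt{Sr}$, and we do not know whether it is tight.

## 2 Background

**GPT models.** A model applies a tokenwise affine embedding $\Phi_0$, including positions, and then components $\Phi_1,\dots,\Phi_T$ on $(\mathbb R^d)^S$, where $T=2L$. The components alternate between the causal multi-head attention residual and the MLP residual of GPT-2. Both begin with LayerNorm, whose stabilizer is $\tau>0$. The MLP has $4d$ tanh-GELU units. The head $\Phi_{T+1}$ applies LayerNorm and returns a scalar affine function of the mean token or the last token. Its sign is the prediction.

A model has *precision* $p$ if $p\ge\log_2(SdL)$ and every parameter has magnitude at most $2^p$. We put $\eta=2^{-p}$. For a set $Z$, we write $Z^\delta$ for its closed $\ell_\infty$ neighborhood of radius $\delta$.

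**Structured zonotopes.** We use a slightly larger domain than ZonoGPT's.

**Definition 1 (Structured zonotope).** Given nonempty compact convex sets $K_s\subset\mathbb R^d$ and matrices $G_s\in\mathbb R^{d\times m}$, let
$$Z=\bigcup_{\epsilon\in[-1,1]^m}Z(\epsilon),\qquad Z(\epsilon)=\prod_{s=1}^S(K_s+G_s\epsilon).$$
We say that $Z$ has $m$ shared generators, and call $Z(\epsilon)$ a *slice*.

In ZonoGPT, $K_s$ collects the center, local generators and interval of token $s$. Our lower bound allows arbitrary $K_s$. Our upper bound uses only zonotopes.

**Definition 2 (Certificate).** An $(m,k)$-certificate at radius $r$, for an input $x$ with label $y\in\{-1,1\}$, is a sequence of structured zonotopes $Z_0,\dots,Z_T$. Each has at most $m$ shared generators, with entries of magnitude at most $2^p$. We require:

- **(C1)** $\Phi_0(z)\in Z_0$ whenever $\|z-x\|_\infty\le r$.
- **(C2)** For every $1\le t\le T$ and every $\epsilon$, some structured zonotope $Z'$ with at most $k$ shared generators satisfies $\Phi_t(Z_{t-1}(\epsilon)^\eta)\subseteq Z'\subseteq Z_t$.
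- **(C3)** $y\,\Phi_{T+1}>\eta$ on $Z_T^\eta$.

The *$(m,k)$-certified accuracy* is the probability that a random labeled input has such a certificate.

For $k=m$, taking $Z'=Z_t$ shows that (C2) is ordinary soundness with outward rounding by $\eta$. A transform that keeps the shared symbols and adds only local or interval errors maps slices into slices, so it has $k=0$. Reduction, and promotion of local generators to shared ones, leave $k$ unchanged. We place no limit on the time spent finding a certificate.

**Remark 1 (Exact arithmetic).** Suppose the conditions hold without rounding, with output margin $2^{-p}$, and $\tau\ge2^{-p}$. Every component and the head are then $\kappa$-Lipschitz for some $\kappa=2^{O(p)}$. Put $\delta_0=0$ and $\delta_t=\kappa(\delta_{t-1}+2^{-p'})$. The sets $Z_t^{\delta_t}$ form a certificate of precision $p'=O(Lp)$. Our bounds therefore apply with $p'$ in place of $p$.

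**Classical tools.** We use three published results.

- *Helly (1923).* A finite family of convex sets in $\mathbb R^m$ with empty intersection has a subfamily of at most $m+1$ sets with empty intersection.
- *Grünbaum (1960).* A closed half-space containing the centroid of a convex body contains more than one third of its volume.
- *Bollobás (1988).* There is $\beta\in(0,1]$ such that, for all large even $n$, some simple 3-regular graph on $n$ vertices satisfies $|\partial U|\ge\beta|U|$ whenever $|U|\le n/2$. Here $\partial U$ is the set of edges leaving $U$.

## 3 Motivating Example

This section is informal. Take one directed edge $(u,v)$, integers $b_u,b_v$ and an angle $\theta$. The input has three tokens:
$$(\cos2\pi\theta,\sin2\pi\theta),\qquad b_u+\theta,\qquad b_v-\theta.$$
The label depends on $b_u+b_v$.

**Robustness.** After a small perturbation, the first token shows an angle $\theta+\delta$ modulo one. Each of the other tokens can move its value to the nearest number consistent with this angle. The results are $b_u+\theta+\delta$ and $b_v-\theta-\delta$, whose sum is exact.

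**Precision.** One shared generator records this cancellation, but a product of token-local sets does not. On a graph with $\Theta(S)$ edges, the lost relations add up to an error of order $Sr$.

A different network might first round each angle, making its output locally constant. Rounding has jumps, however, and about $Sr$ random angles lie within $r$ of a jump. Each of these again needs a shared generator. Section 4 shows that, on an expander, other small networks cannot do much better.

## 4 The Lower-Bound Approach

Alice holds a certified negative input $x$, and Bob holds a certified positive input $x'$. They want a token $s$ with $\|x_s-x'_s\|_\infty>r$. We call this the *$r$-search problem*. It is a version of the game of Karchmer and Wigderson (1990) in which small differences do not count.

**Algorithm 1: Tracing a disagreement to the input**

1. Bob runs a rounded copy of the network on $x'$. His output lies outside Alice's output bound.
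2. For $t=T+1,\dots,1$:
   - (a) Alice chooses a slice of $Z_{t-1}$.
   - (b) By binary search, the players find a token of Bob's state outside that slice.
   - (c) They repeat (a) and (b) until the tokens found exclude every slice.
   - (d) Alice keeps at most $m+1$ of these tokens.
3. Alice outputs a retained token at which Bob's input is outside her ball.

We bound the communication of this algorithm from above, and that of every protocol from below.

### 4.1 The Charge Task

Fix $\gamma\in(0,1/8]$, and put
$$\alpha=\gamma/4,\qquad\lambda=\alpha\beta/10,\qquad W=\lceil6/\lambda\rceil.$$
All implied constants may depend on $\gamma$. The percentages in the abstract use $\gamma=0.01$.

Let $(V,E)$ be the expander of §2, with $n$ sufficiently large and edges oriented arbitrarily. There is one token per edge, followed by one per vertex, so $S=5n/2$. Let $M$ be the least power of two with $M\ge S^2$.

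A *configuration* is a pair $(\theta,b)$ with $\theta\in\{0,1/M,\dots,1-1/M\}^E$ and $b\in\mathbb Z^V$. We identify it with its tokens
$$x_e=(\cos2\pi\theta_e,\sin2\pi\theta_e),\qquad x_v=(b_v+(\operatorname{div}\theta)_v,\,0),$$
where $\operatorname{div}$ is the sum over outgoing edges minus the sum over incoming edges. Its *charge* is $\operatorname{ch}(x)=\sum_vb_v$.

Let $\Omega$ be the set of configurations with all $|b_v|\le W$. Let $X$ and $Y$ be its subsets of charge 0 and 1. A configuration of charge 0 is *adjacent* to those obtained by increasing one $b_v$ by one.

**Definition 3 (Charge task).** Draw a uniform adjacent pair $(x,x')\in X\times Y$. With equal probability, output $x$ with label $-1$ or $x'$ with label $+1$.

For any $z\in(\mathbb R^2)^S$, put $\vartheta_e=\arg(z_e)/2\pi$. Let $f_v(z)$ be the number nearest to $z_{v,1}$ that is congruent to $(\operatorname{div}\vartheta)_v$ modulo one. We break ties downward and set $\arg0=0$.

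**Lemma 1 (Local decoding).** If $x$ is a configuration and $\|z-x\|_\infty\le1/4$, then $\sum_vf_v(z)=\operatorname{ch}(x)$.

*Proof.* Modulo one, $\vartheta_e=\theta_e+\delta_e$ with $|\delta_e|\le\arcsin(\sqrt2/4)/2\pi<0.06$. The number $x_{v,1}+(\operatorname{div}\delta)_v$ has the required residue and is within $0.25+0.18<1/2$ of $z_{v,1}$. It therefore equals $f_v(z)$. Divergences sum to zero. ∎

### 4.2 Short Witnesses

Call a set $J$ of tokens a *witness* for $(h,Z)$ if no point of $Z^{\eta/2}$ agrees with the state $h$ on all of $J$. Although each shared generator may touch every token, few generators imply short witnesses.

**Lemma 2 (Short witnesses).** If $Z$ has $m$ shared generators, every witness contains a witness of size at most $m+1$.

*Proof.* The sets $\{\epsilon\in[-1,1]^m:h_s\in(K_s+G_s\epsilon)^{\eta/2}\}$ are convex. A set $J$ is a witness exactly when their intersection over $s\in J$ is empty. Apply Helly's theorem. ∎

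### 4.3 From Certificates to Protocols

**Theorem 1 (Protocol extraction).** Fix a GPT with $L$ blocks, width $d$ and precision $p$, and let $m<S$. Let $A_0\subseteq X$ and $B_0\subseteq Y$ consist of inputs with $(m,k)$-certificates at radius $r$. Then $r$-search on $A_0\times B_0$ has a deterministic protocol using
$$O\big((m+1)(k+1)Ldp^2\log S\big)$$
bits, whose transcript determines the output.

*Proof sketch.* For one slice, Lemma 2 reduces the witness to $k+1$ query tokens. Their partial attention sums guide the binary search. Choosing slices by centroids excludes all slices after $O(mp+1)$ searches. Lemma 2 then shortens the new witness to $m+1$ tokens. Section A.2 gives the full proof.

### 4.4 Hardness of the Search

**Theorem 2 (Search lower bound).** Let $0<r\le1/8$. Suppose $A_0\times B_0$ contains at least a $2\gamma$ fraction of the adjacent pairs in $X\times Y$. Every deterministic protocol for $r$-search on $A_0\times B_0$, whose transcript determines the output, uses $\Omega(Sr)-O(\log S)$ bits.

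*Proof sketch.* An adversary follows the protocol while keeping two sets with many adjacent pairs. Each bit shrinks the sets by at most a constant factor. The adversary enlarges them by allowing an error of order $r$ in one angle, whenever this gains a factor $1+\Omega(r)$. When no angle gives such a gain, expansion restores the density of adjacent pairs. A short protocol thus ends with a pair whose only large difference is away from the output token. Section A.3 gives the full proof.

### 4.5 Complexity

**Theorem 3 (Shared-generator lower bound).** Suppose a GPT with $L$ blocks, width $d$ and precision $p$ has $(m,k)$-certified accuracy at least $1/2+\gamma$ on the charge task, at a radius $0<r\le1/8$. Then
$$(m+1)(k+1)\,Ldp^2\log S=\Omega(Sr).$$

*Proof.* The claim is immediate if $m\ge S$. Otherwise, let $A_0$ and $B_0$ be the certified inputs of the two classes. For a uniform adjacent pair,
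$$\Pr[x\in A_0]+\Pr[x'\in B_0]\ge1+2\gamma.$$
Both events therefore occur with probability at least $2\gamma$. Combine Theorems 1 and 2, and absorb the $O(\log S)$ term. ∎

## 5 Evaluation

We evaluate the bound analytically.

### 5.1 RQ1: Is the Trade-off Attained?

**Theorem 4 (Matching construction).** There is a causal GPT with two blocks, width $O(1)$ and precision $O(\log S)$ that is correct and robust at radius $1/8$ on all of $X\cup Y$. For a constant $C$ and every $0<r\le1/8$, its $(\lfloor CSr\rfloor,0)$-certified accuracy at radius $r$ is at least $1-\gamma$.

*Proof sketch.* The network rounds each coordinate softly, copies edge features to vertices, and evaluates a multilinear extension of $f_v$. Only coordinates near a rounding threshold need shared generators. Section C gives the full proof.

Among models with polylogarithmic $L,d,p$, and for polylogarithmic $k$, the least sufficient value of $m+1$ is therefore $1+Sr$ up to polylogarithmic factors. This holds for every target accuracy between $1/2+\gamma$ and $1-\gamma$.

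### 5.2 RQ2: What Can Better Transforms and Training Achieve?

ZonoGPT's pseudocode starts without shared generators, and its stated transforms create none. For $m=k=0$, Theorem 3 gives
$$r=O\big(Ldp^2\log S/S\big).$$
Beyond this radius, no retraining, fused transform or supply of local generators reaches certified accuracy $1/2+\gamma$. A constant classifier already achieves $1/2$. Theorem 4 shows that radius $\Omega(1/S)$ is attainable with $m=0$, for a network whose true robust radius is at least $1/8$.

### 5.3 RQ3: How Much Space Is Needed?

ZonoGPT stores its center and shared generators densely. For $k=0$, accuracy $1/2+\gamma$ then requires
$$Sd(m+1)=\Omega\!\left(\frac{S^2r}{Lp^2\log S}\right)$$
coefficients. At constant radius and polylogarithmic depth and precision, the cost is again nearly quadratic in $S$.

This conclusion depends on dense storage. Every shared generator in Theorem 4 touches at most three tokens, so those certificates fit in $O(S)$ numbers when stored sparsely. On this task, many sparse cross-token generators succeed where a few dense ones cannot.

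## 6 Conclusion

On the charge task, structured zonotopes need about $Sr$ shared generators to certify radius $r$, and that many suffice, provided $L,d,p,k$ are polylogarithmic. It remains open whether the factor $k+1$ can be removed from Theorem 3, and whether $L$ can be replaced by $\log L$.

## A Lower-Bound Proofs

### A.1 Rounded Components

Fix a balanced binary tree whose leaves are the tokens. Identify each node with the set $H$ of tokens below it. Regard the head as having one output token, numbered 1.

**Lemma 3 (Finite summaries).** There are maps $\widehat\Phi_0,\dots,\widehat\Phi_{T+1}$ with coordinates in $(\eta/2)\mathbb Z$, each everywhere within $\eta/2$ of $\Phi_t$. For $t\ge1$, there are $O(dp)$-bit strings $\sigma_i(H)$, depending on the input state $z$, such that:

1. $\sigma_i(\{j\})$ is determined by $z_i$ and $z_j$.
2. At an internal node, $\sigma_i(H)$ is determined by the strings at its two children.
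3. Token $i$ of $\widehat\Phi_t(z)$ is determined by $z_i$ and the string $\sigma_i$ at the root.

*Proof.* LayerNorm outputs have magnitude at most $2^p(\sqrt d+1)$. All attention scores, values and head summands are therefore bounded by some $\kappa=2^{O(p)}$.

For each attention head, summarize the unmasked keys in $H$ by a pair $(a,\mu)$. Here $a$ is the logarithm of the sum of their exponentiated scores against query $i$, and $\mu$ is the softmax average of their values. Use a flag if there are no such keys. Two nonempty summaries merge by
$$a=\ln(e^{a_1}+e^{a_2}),\qquad\mu=\frac{e^{a_1}\mu_1+e^{a_2}\mu_2}{e^{a_1}+e^{a_2}}.$$

Round to multiples of $\xi$ at every node. The merge for $a$ is 1-Lipschitz in $\ell_\infty$, and the logistic function has derivative at most $1/4$. Child errors of at most $(\delta_a,\delta_\mu)$ thus give errors of at most $(\delta_a+\xi,\ \delta_\mu+\kappa\delta_a+\xi)$. The error at the root is $O(\kappa\xi\log^2S)$.

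Some $\xi=2^{-O(p)}$ makes the error after the output projection at most $\eta/4$. Over all heads, a summary has at most $2d$ numbers of $O(p)$ bits each.

For the classification head, use rounded partial sums. The MLP and the embedding need no strings. Finally, round every output to $(\eta/2)\mathbb Z$, which adds at most $\eta/4$. ∎

### A.2 Protocol Extraction

*Proof of Theorem 1.* Alice fixes a certificate $Z_0,\dots,Z_T$ for $x$, padded with zero generators so that each set has exactly $m$. She sets $Z_{T+1}=\Phi_{T+1}(Z_T^\eta)$, a compact interval below $-\eta$. Condition (C2) then also holds for $t=T+1$.

Bob computes $h^0=\widehat\Phi_0(x')$ and $h^t=\widehat\Phi_t(h^{t-1})$. Each residual branch is bounded by $2^{O(p)}$, so a token of $h^t$ takes $O(dp)$ bits. By induction, $h^t$ is within $\eta/2$ of the $t$-th set of Bob's own certificate for $t\le T$. Hence $h^{T+1}>0$.

The players maintain the following invariant as $t$ decreases:

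> Both know a witness $J$ for $(h^t,Z_t)$ with $|J|\le m+1$, together with the values $h^t_J$.

It holds at $t=T+1$ once Bob sends his output. To pass from $t$ to $t-1$, write $h=h^{t-1}$. Bob first sends $h_J$.

**Excluding one slice.** Suppose Alice has chosen $\epsilon$, and write $P=Z_{t-1}(\epsilon)^\eta=\prod_sP_s$. The players find a token $s$ with $h_s\notin P_s$ as follows.

If there is such a token in $J$, Alice names it. Otherwise she takes the set $Z'$ from (C2). Since $Z'\subseteq Z_t$, the set $J$ is a witness for $(h^t,Z')$. By Lemma 2, she can name a witness $J'\subseteq J$ for $(h^t,Z')$ with $|J'|\le k+1$.

Call a tree node $H$ *matched* if some $z\in P$ with $z_{J'}=h_{J'}$ has the same strings $(\sigma_i(H))_{i\in J'}$ as $h$. Alice can decide this from Bob's strings. Three facts hold.

- The root is unmatched. Otherwise $\widehat\Phi_t(z)$ would lie in $(Z')^{\eta/2}$ and agree with $h^t$ on $J'$.
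- A node with two matched children is matched. Its strings depend only on $z_H$ and $z_{J'}$, and the two matching points can be spliced because $P$ is a product.
- An unmatched leaf $\{s\}$ has $h_s\notin P_s$. Otherwise some $z\in P$ would agree with $h$ on $J'\cup\{s\}$.

Starting at the root, Bob sends the strings of both children and Alice selects an unmatched child. Once $s$ is found, Bob sends $h_s$. The search costs $O((k+1)dp\log S)$ bits.

**Excluding all slices.** If $m=0$, one search gives a witness for $(h,Z_{t-1})$. Otherwise Alice starts with $R=[-1,1]^m$ and searches at the centroid of $R$. On receiving $s$ and $h_s$, she replaces $R$ by
$$R\cap\{\epsilon:h_s\in(K_s+G_s\epsilon)^\eta\},$$
where $K_s,G_s$ describe $Z_{t-1}$. This compact convex set omits the old centroid. By Grünbaum's theorem, its volume is at most two thirds of the old volume.

She stops when $\operatorname{vol}R<\varrho^m$, where $\varrho=\eta/(2^{p+1}m)$. Since $m<S\le2^p$, this takes $O(mp)$ searches.

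The tokens found form a witness for $(h,Z_{t-1})$. If they did not, some $\epsilon^*\in[-1,1]^m$ would satisfy $h_s\in(K_s+G_s\epsilon^*)^{\eta/2}$ for all of them. Every $\epsilon$ in the cube within $\ell_\infty$ distance $\varrho$ of $\epsilon^*$ has $\|G_s(\epsilon-\epsilon^*)\|_\infty\le\eta/2$, and would belong to $R$. These points have volume at least $\varrho^m$, a contradiction.

Alice applies Lemma 2 and names at most $m+1$ of the tokens found. This restores the invariant. The whole step costs $O((mp+1)(k+1)dp\log S)$ bits.

**Reaching the input.** At $t=0$, the embedded input ball is a product contained in $Z_0$. Hence, for some $s\in J$, the value $h^0_s$ is farther than $\eta/2$ from the $s$-th factor. Alice announces this token. Since $h^0_s$ is within $\eta/2$ of $\Phi_0(x')_s$, we have $\|x_s-x'_s\|_\infty>r$. Summing over the $2L+1$ steps proves the bound. ∎

### A.3 Search Lower Bound

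*Proof of Theorem 2.* We may assume $r\ge1/S$. Choose a power of two $\ell$ with $2\pi/r\le\ell<4\pi/r$. For large $S$, it divides $M$.

**Translations.** Configurations form an abelian group. It is the quotient of $(\frac1M\mathbb Z)^E\times\mathbb Z^V$ in which, for each edge $e=(u,v)$, increasing $\theta_e$ by one is identified with increasing $b_u$ and decreasing $b_v$ by one. Tokens and charge respect this identification.

Let $a_v$ increase $b_v$ by one, and let $t_e$ increase $\theta_e$ by $1/\ell$. Then
$$\ell t_e=a_u-a_v.\tag{1}$$
For $I\subseteq E$ and a set $D$ of configurations, define
$$D[I]=\Big\{z+\sum_{e\in I'}t_e:z\in D,\ I'\subseteq I\Big\}.$$

We first show that
$$|\Omega[I]|\le|\Omega|\,(1+\lambda/(4\ell))^{|I|}.\tag{2}$$
Write an element of $\Omega[I]$ with $\theta\in[0,1)^E$. Adding $t_e$ can have changed $b$ only if the resulting angle is below $1/\ell$. Given $\theta$, the integer $b_v$ therefore has at most $2W+1+j_v$ possible values, where $j_v$ counts incident edges $e\in I$ with $\theta_e<1/\ell$.

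Put $\omega=1/(2W+1)$. The number of choices of $b$ is at most $(2W+1)^n(1+\omega)^{\sum_vj_v}$. Each edge of $I$ contributes 2 to the exponent for a $1/\ell$ fraction of its angles. Averaging over $\theta$ bounds $|\Omega[I]|/|\Omega|$ by
$$\Big(1+\frac{(1+\omega)^2-1}{\ell}\Big)^{|I|}.$$
Since $(1+\omega)^2-1\le3\omega\le\lambda/4$, this proves (2).

Now let $A$ and $B$ be finite sets of charge 0 and 1. Write $\operatorname{adj}(A,B)$ for the number of adjacent pairs. Degrees refer to this bipartite adjacency graph, and are at most $n$. We use three steps.

**Pruning.** Suppose $\operatorname{adj}(A,B)\ge2\alpha nN$ for some positive $N\ge|A|+|B|$. Repeatedly delete elements of degree below $\alpha n$. At most $\alpha nN$ pairs are lost, so at least $\alpha nN$ remain. The remaining sets have total size at least $2\alpha N$ and minimum degree at least $\alpha n$.

**Thickening.** Keep a set $I\subseteq E$ of used edges, and write $D=A\cup B$. While some $e\notin I$ satisfies
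$$|(D+t_e)\setminus D|\ge(\lambda/\ell)|D|,$$
replace $A$ by $A\cup(A+t_e)$, replace $B$ by $B\cup(B+t_e)$, and add $e$ to $I$. Each replacement multiplies $|D|$ by at least $1+\lambda/\ell$. It preserves the minimum-degree bound, because adjacency is translation invariant.

**Recovering density.** Suppose thickening has stopped, the minimum degree is at least $\alpha n$, and $|I|\le\lambda n$. We claim that
$$\operatorname{adj}(A,B)\ge n|D|/8.\tag{3}$$
For $e\notin I$, the triangle inequality gives
$$|D\triangle(D+\ell t_e)|\le\ell\,|D\triangle(D+t_e)|\le2\lambda|D|.$$
For $e\in I$, the left side is at most $2|D|$. Since $|E|=3n/2$, its sum over all edges is at most $5\lambda n|D|$.

Put $U(z)=\{v:z+a_v\in B\}$ for $z\in A$, and $U(z)=\{v:z-a_v\in A\}$ for $z\in B$. For $e=(u,v)$, equation (1) bounds the number of $z\in A$ with $e\in\partial U(z)$ by
$$|(B-a_u)\triangle(B-a_v)|=|B\triangle(B+\ell t_e)|.$$
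The corresponding count for $z\in B$ is at most $|A\triangle(A+\ell t_e)|$. Translation by $t_e$ preserves charge, so the two bounds add to $|D\triangle(D+\ell t_e)|$. Thus
$$\sum_{z\in D}|\partial U(z)|\le5\lambda n|D|=\alpha\beta n|D|/2.$$
By expansion, each element of degree at most $n/2$ contributes at least $\alpha\beta n$. At least half of $D$ therefore has degree above $n/2$. Summing degrees proves (3).

**The adversary.** Let the protocol use at most $c$ bits, and suppose for a contradiction that
$$(c+1)\ln\frac1{2\alpha}+\ln(2Wn+1)\le\frac{\lambda^2n}{4\ell}.\tag{4}$$
The inputs reaching a protocol node $\nu$ form a rectangle $A_\nu\times B_\nu$. We descend the protocol tree while maintaining nonempty sets $A\subseteq A_\nu[I]$ and $B\subseteq B_\nu[I]$ that satisfy (3) and have minimum degree at least $\alpha n$.

A point of $X$ has at most $n/2$ entries $b_v$ equal to $W$, and a point of $Y$ has at most $n/2$ equal to $-W$. Every degree in $(X,Y)$ is thus at least $n/2$. With $N_0=|X|+|Y|$, the hypothesis gives
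$$\operatorname{adj}(A_0,B_0)\ge2\gamma\cdot nN_0/4=2\alpha nN_0.$$
At the root, start with $I=\varnothing$, prune, and thicken.

At a node where Alice speaks, her set splits between the children $\nu'$ and $\nu''$. Then $A_{\nu'}[I]$ and $A_{\nu''}[I]$ cover $A$. Intersect $A$ with one that retains at least half of the adjacent pairs, and move to that child. By (3), at least $n|D|/16\ge2\alpha n|D|$ pairs remain, where $|D|$ is the size before the split. Prune with $N=|D|$ and thicken again. Bob's nodes are symmetric.

To recover (3) each time, including at the root, we must check that $|I|\le\lambda n$. A sum of $n$ uniform integers in $[-W,W]$ has its mode at zero, so $N_0\ge|\Omega|/(2Wn+1)$. There are at most $c+1$ prunings, and always $D\subseteq\Omega[I]$. By (2),
$$\frac{(2\alpha)^{c+1}(1+\lambda/\ell)^{|I|}}{2Wn+1}\le\frac{|D|}{|\Omega|}\le\Big(1+\frac{\lambda}{4\ell}\Big)^{|I|}.$$
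Take logarithms and use $u/2\le\ln(1+u)\le u$ on $[0,1]$. Together with (4), this gives $|I|\le\lambda n$.

**The leaf.** The descent reaches a leaf $\nu$ with output token $s$. Since $\alpha n\ge2$, there is an adjacent pair $(z,z+a_v)\in A\times B$ with $v\ne s$. Undoing the thickening gives $x\in A_\nu$ and $x'\in B_\nu$ with
$$x'-x=a_v+\sum_ej_et_e,\qquad j_e\in\{-1,0,1\}.$$
Their edge tokens differ by at most $2\pi/\ell\le r$. Their vertex tokens other than $v$ differ by at most $3/\ell\le r$. The output $s$ is therefore wrong on $(x,x')$.

Hence (4) fails. Since $n/\ell=\Omega(Sr)$, the theorem follows. ∎

## B Related Work

**Transformer verification.** The domain studied here, and the fusion of an attention residual into one transform, are due to Duong et al. (2026). Rezazadeh and Gholami Davoodi (2026) optimize softmax exactly over score boxes. Ataei (2026) gives tractability and hardness results for certifying attention. Xie and Alanwar (2026) determine when interval errors compound along a given recurrence. These works analyze given networks or operations.

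**Limits of relaxations.** Salman et al. (2019) identify a barrier for single-neuron convex relaxations. Mirman et al. (2022) and Baader et al. (2024) show that, for certain functions, no ReLU encoding is analyzed exactly by intervals or by single-neuron relaxations, respectively. Approximate interval certification is possible when network size is unrestricted (Baader et al., 2020). The closest work is Mao et al. (2026), which treats optimal layerwise relaxations and proves both their incompleteness and their completeness after re-encoding.

**Communication complexity.** Tracing a disagreement from output to input is the idea of Karchmer and Wigderson (1990). Ikenmeyer et al. (2021) extend it to uncertain Boolean inputs. Finding a misplaced charge on an expander is related to the Tseitin search problems of Göös and Pitassi (2014), and linear bounds for monotone games follow from Pitassi and Robere (2017). Sanford et al. (2023) simulate attention by protocols to bound expressiveness. Vempala et al. (2020) use the classical centroid method in protocols, and Lemma 3 uses the softmax merging idea of Milakov and Gimelshein (2018). Our task resembles topological charge on a lattice (Lüscher, 1982). The thickening step is in the spirit of volume arguments on the torus (Bollobás et al., 2008).

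**Our approach.** We count the cross-token relations needed by any network of a given size, with optimal transforms allowed. The two main steps are the reduction from shared generators to short token witnesses, and a search bound that remains linear in $Sr$ as $r$ tends to zero. We know of no published bound that relates the number of shared generators to the certifiable radius over all networks for a task.

## C Construction Details

*Proof of Theorem 4.* Put $\delta=S^{-2}$ and $\mathcal G=\frac18\mathbb Z\cap[-W-4,W+4]$.

**Soft rounding.** For $g\in\mathcal G$, define
$$\rho(t)=\operatorname{ReLU}(t/\delta+\tfrac12)-\operatorname{ReLU}(t/\delta-\tfrac12),\qquad\varphi_g(t)=\rho(t-g+\tfrac1{16})-\rho(t-g-\tfrac1{16}).$$
On $[-W-4,W+4]$, these features are nonnegative and sum to one. Moreover, $\varphi_g(t)=0$ unless $|t-g|<1/16+\delta/2$.

The function $f_v$ reads seven scalar coordinates. Given their feature vectors, put
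$$Q_v(\varphi^1,\dots,\varphi^7)=\sum_{g\in\mathcal G^7}f_v(g)\prod_{i=1}^7\varphi^i_{g_i}.$$
This polynomial depends on $v$ only through the orientations of its three edges, which we call its *type*.

Fix $x\in X\cup Y$ and $r\le1/8$. Call $g$ *active* for a scalar input coordinate $j$ if $|x_j-g|\le r+1/16+\delta$. This threshold is at most $1/4$, so each coordinate has between one and five active points.

Suppose each of the $2S$ feature vectors is supported on active points and sums to one, with negative entries allowed. Lemma 1 then gives
$$\sum_vQ_v=\sum_{g\in\mathcal G^{2S}}\Big(\sum_vf_v(g)\Big)\prod_j\varphi^j_{g_j}=\operatorname{ch}(x).\tag{5}$$

**The ideal network.** Each token has a constant number of coordinates, called registers. They hold its input, its features, three copies of other tokens' features, and an output $o_s$. All but the input start at zero.

Further static registers hold its type indicators, its position $(\cos(2\pi s/S),\sin(2\pi s/S))$, and three addresses. A vertex's addresses are the positions of its edges, which precede it. An edge token addresses itself and has zero type indicators.

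The first attention residual is the identity. The first MLP adds the features to their registers. The second attention residual adds the addressed features to the copy registers. The second MLP adds $Q_v$ to $o_v$, using one fixed polynomial in the features, copies and type indicators. The head returns $\sum_so_s-1/2$.

**Realization as a GPT.** We approximate each ideal map within $\delta$, uniformly on states with bounded registers and with static coordinates within $1/\Lambda$ of their initial values. Here $\Lambda$ is a sufficiently large fixed power of $S$.

Add three static coordinates with values $\Lambda\sqrt{d/2}$, $-\Lambda\sqrt{d/2}$ and $0$. The LayerNorm denominator is then $\Lambda+O(1)$. Use gain $\Lambda$ and zero bias. Subtracting the normalized third coordinate from a normalized register reads that register with error $O(1/\Lambda)$. The weights below are polynomial in $S$ and independent of $\Lambda$, so a large enough $\Lambda$ makes the effect of these errors smaller than $\delta/2$.

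- *Features.* GELU differs from ReLU by less than one everywhere (Duong et al., 2026, §A.2). Thus $\operatorname{GELU}(ut)/u$ approximates $\operatorname{ReLU}(t)$ within $1/u$, and polynomial $u$ suffices.
- *Copying.* Use three heads, whose scores are $S^3$ times the inner product of an address and a position. Before reading errors, the addressed token leads by at least $S^3(1-\cos(2\pi/S))\ge8S$. All other tokens together receive exponentially small weight.
- *The polynomial.* We use finite differences, as in Leshno et al. (1993). Every polynomial is a linear combination of powers of affine forms. GELU is smooth and not a polynomial, so for each $j$ there is $b$ with $\operatorname{GELU}^{(j)}(b)\ne0$. On bounded sets,
$$\xi^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\operatorname{GELU}(b+i\xi t)=\operatorname{GELU}^{(j)}(b)\,t^j+O(\xi).$$
An inverse-polynomial $\xi$ gives the required accuracy with constantly many units.
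- *The head.* Multiply the mean output register by $S$ and subtract $1/2$.

A large enough constant $d$, divisible by three, accommodates all registers, heads and hidden units. Each component has zero output weights and biases on the coordinates it does not write. Choose $p=O(\log S)$ to bound all parameters and to ensure $5\eta\le\min(1/\Lambda,\delta)$.

**The certificate.** Call an input coordinate *uncertain* if it has more than one active point, and let $u$ be the number of these. Throughout, coordinates that have not been written are kept as intervals and widened by $\eta$ at each step. Let $Z_0$ be the embedded ball and $Z_1=Z_0^\eta$.

For $Z_2$, choose an active point $g_0$ for each coordinate. Enclose its features in
$$\Big\{\mathbf 1_{g_0}+\sum_{g\ne g_0\text{ active}}\epsilon_g(\mathbf 1_g-\mathbf 1_{g_0}):|\epsilon_g|\le1\Big\},$$
widened by $O(\delta)$. This is sound because the input registers are within $r+2\eta\le r+\delta/2$ of $x$. Declare these generators shared; there are at most $4u$. As a set, $Z_2$ is still a product over tokens, so (C2) holds with $k=0$.

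For $Z_3$, extend the center and each shared generator to the corresponding copy registers, and widen those registers and the features by $O(\delta)$. Each widened slice maps into the slice with the same $\epsilon$.

On the image of a widened slice of $Z_3$, each output register equals $o_s(\epsilon)+O(\delta)$. Here $o_s(\epsilon)$ is the ideal output on the unwidened features. These values are bounded by a constant $C_1$, and (5) gives $\sum_so_s(\epsilon)=\operatorname{ch}(x)$. They depend on $\epsilon$ only on a set $V'$ of at most $2u$ vertices.

For $Z_4$, center the output registers at $o(0)$. If $V'$ is nonempty, choose $v_0\in V'$ and use the shared generators $2C_1(\mathbf 1_v-\mathbf 1_{v_0})$ for $v\in V'\setminus\{v_0\}$. Widen the outputs by $O(\delta)$, and enclose features and copies in constant-size intervals. The image of each widened slice lies in a box contained in $Z_4$, so again $k=0$.

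Each of these generators sums to zero. The head therefore equals $\operatorname{ch}(x)-1/2+O(S\delta)$ on $Z_4^\eta$, which proves (C3) for large $S$. Every input thus has a $(4u,0)$-certificate. Taking $r=1/8$ proves robustness on all of $X\cup Y$.

**Counting generators.** An uncertain coordinate lies within $r+\delta$ of an odd multiple of $1/16$. We claim that this has probability $O(r+S^{-2})$, which is trivial if $r+\delta>1/32$.

Otherwise, note that $\theta$ is uniform under the task distribution. The first coordinate of a vertex token is uniform modulo one on multiples of $1/M$, and its second coordinate is never uncertain. For edge tokens, the relevant values stay at least $1/32$ away from $\pm1$, so the derivatives of sine and cosine there are bounded away from zero. This proves the claim.

Hence $\mathbb Eu=O(Sr+1/S)$. For $r\ge S^{-2}$, Markov's inequality gives $4u\le CSr$ with probability at least $1-\gamma$. For smaller $r$, it gives $u=0$ with probability $1-O(1/S)\ge1-\gamma$. ∎
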